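# Complexity analysis of interior-point algorithms for LCCO with an arbitrary convex term of rank k

Claude

*Autonomous unpublished manuscript*

**Abstract** We study linearly constrained convex optimization (LCCO) in $n$ variables with objective $q+g$, starting from a well-centered strictly feasible point. The term $q$ is quadratic or, more generally, compatible with the logarithmic barrier. The term $g$ is a linear function plus an arbitrary convex function of $k$ linear forms, accessible only through values and subgradients. We give a deterministic full-Newton step algorithm that finds an $\epsilon$-optimal point with $O(\sqrt{n(k+1)}\,L)$ Newton steps and $O((k+1)L)$ evaluations of $g$, where $L$ is logarithmic in $n$, $1/\epsilon$ and the size of the data. It needs to know neither $k$ nor the linear forms. If the forms are known and $k\le n^{1/24}$, a second deterministic algorithm needs only $O(\sqrt n\,L)$ Newton steps and evaluations together. The best earlier bound known to us for this total is $\min\{n,(k+1)\sqrt n\}$, up to logarithmic factors.

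**Keywords** Linearly constrained convex optimization · Interior point methods · Volumetric barrier · Complexity of algorithms

**Mathematics Subject Classification** 90C25 · 90C51 · 90C60

## 1 Introduction

The subject of this paper is the LCCO problem

$$(P)\qquad f^*=\min\{f(x):\ Ax=b,\ x\ge0\},$$

where $A\in\mathbf R^{m\times n}$ and $f$ is convex. We write

$$f=q+g,\qquad g(x)=c^Tx+\hat g(Bx),\qquad B\in\mathbf R^{k\times n},\quad 0\le k\le n. \tag{1}$$

Here $q$ is a known function of the kind that interior point methods (IPMs) handle, such as a convex quadratic or the entropy. The function $\hat g:\mathbf R^k\to\mathbf R$ is only assumed convex. Every convex $f$ on $\mathbf R^n$ has this form with $q=0$ and $k=n$. An *iteration* may solve one Newton system and evaluate $g$ and a subgradient at one point.

Achache and Goutali [1] stated the bound $O(\sqrt n\log\frac n\epsilon)$ for a full-Newton step IPM and every twice continuously differentiable convex $f$. Their proof bounds the product $x^Tz$. This is a duality gap only while $A^Ty+z=\nabla f(x)$, an equation that their step preserves for quadratic $f$ but not in general. The effect is visible in their entropy example, where the reported multiplier is $0.320702$ and the true one is $1-\ln2\approx0.306853$. Remark 3.2 shows that no deterministic method attains their bound for all smooth convex $f$. We therefore ask how far the bound extends, and what replaces it beyond that point.

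Square-root bounds are known under a scaled Lipschitz condition [8] and under self-concordance [4, 14]. Recent IPMs for sums of convex terms [7, 12] also assume an explicit barrier for each term. For an arbitrary $\hat g$ we know of three approaches.

- Cutting-plane methods in the full space [11, 20] take order $n$ iterations, up to logarithms. Dong et al. [5] combine cutting planes with an IPM, and their oracle count is nearly linear in the total dimension of all terms.
- A cutting-plane method in dimension $k+1$ can call an IPM as its oracle. This takes order $(k+1)\sqrt n$ Newton steps. Fomin and Gasnikov [6] study the related nesting with a first-order inner method.
- Proximal path following [19], or a universal or entropic barrier [3, 14], takes order $\sqrt n$ steps. Each step then involves a $k$-dimensional minimization or integration, for which the standard methods use at least order $k$ evaluations.

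Under Assumptions 1–3 below, and with $L$ defined in (5), we prove two results.

1. For every $k$, $O(\sqrt{n(k+1)}\,L)$ full-Newton steps and $O((k+1)L)$ evaluations suffice, without knowledge of $B$ or $k$ (Theorem 3.1).
2. If $B$ is known and $k\le n^{1/24}$, then $O(\sqrt n\,L)$ iterations suffice (Theorem 4.1).

For $k=0$ both recover the bound of [1]. The first improves on the three approaches above by a factor of order $\min\{\sqrt k,\sqrt{n/k}\}$, which is $n^{1/4}$ at $k=\sqrt n$. The second extends the square-root bound, unchanged, to arbitrary convex terms of polynomially growing rank.

The first algorithm adds a volumetric barrier, with weight about $n/(k+1)$, to the logarithmic barrier. The volumetric barrier and the rule for adding and deleting cuts are Vaidya's [20]; see also [2]. The regularized determinant comes from [11], and heavy weighting of an objective cut goes back to Renegar [15]. The second algorithm inserts cuts of a smoothed function in such a way that each costs $O(1)$ Newton steps. Its rescaling is related to the method of inscribed ellipsoids [18].

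Section 2 describes the first algorithm and Section 3 analyzes it. Section 4 treats the second algorithm, and Section 5 concludes.

Products and quotients of vectors are coordinatewise, $e$ is the vector of ones, and $e_j$ is a unit vector. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|h\|_H=(h^THh)^{1/2}$. At a point of nondifferentiability, $\nabla g$ is the subgradient returned by the oracle. Arithmetic is exact, as in [1].

## 2 The full-Newton step algorithm for LCCO

The following assumptions hold throughout.

**Assumption 1** $\operatorname{rank}(A)=m$.

**Assumption 2** We are given $(x^0,y^0,z^0)$ and $\mu^0>0$ with

$$Ax^0=b,\quad x^0>0,\quad A^Ty^0+z^0=\nabla f(x^0),\quad \tfrac14\mu^0e\le x^0z^0\le4\mu^0e.$$

The starting condition of [1] implies these inequalities.

**Assumption 3** The objective has the form (1). The function $q$ is convex and continuous on $x\ge0$. On $x>0$ it is $C^3$, and for a known constant $\beta$,

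$$|D^3q(x)[h,h,h]|\le\beta\,h^T\nabla^2q(x)h\ \|h/x\|.$$

Quadratics have $\beta=0$, and $\sum x_i\ln x_i$ has $\beta=1$. Constants in $O(\cdot)$ depend only on $\beta$.

### 2.1 The barrier and the cuts

Move the tangent of $q$ at $x^0$ into $g$. Then $q\ge0$, $q(x^0)=0$ and $\nabla g(x^0)=A^Ty^0+z^0$. Put $\mu=\mu^0/8$, $F(x,t)=t+g(x)$ and

$$K=\{(x,t):\ Ax=b,\ x\ge0,\ t\ge q(x),\ (z^0)^T(x-x^0)+t\le2\mu\}.$$

This set is compact. Every feasible $x$ satisfies $f(x)\ge f(x^0)+(z^0)^T(x-x^0)+q(x)$. Hence $(x,q(x))\in K$ whenever $f(x)\le f(x^0)$, and so $\min_KF=f^*$. Also $f(x)\le F(x,t)$ on $K$.

With $\pi_i=x^0_iz^0_i/\mu\in[2,32]$, define

$$\phi=(1+\beta/3)^2\Big[-\ln(t-q(x))-\sum_i\pi_i\ln x_i-\ln\big(2\mu-(z^0)^T(x-x^0)-t\big)\Big].$$

By [4], Assumption 3 makes $(1+\beta/3)^2[-\ln(t-q(x))-\sum\ln x_i]$ self-concordant. The remaining logarithms have weights at least one. Thus $\phi$ is a self-concordant barrier for $K$ with parameter

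$$\nu=(1+\beta/3)^2\Big(2+\sum_i\pi_i\Big)=\Theta(n).$$

Its gradient vanishes at $(x^0,\mu)$.

We use the following standard facts [14, 16]. They hold for any $\nu$-self-concordant barrier and any interior point $\xi$, with $\|h\|_\xi=\|h\|_{\nabla^2\phi(\xi)}$.

- If $\|h\|_\xi<1$, then $\xi+h$ is interior.
- If $\xi$ minimizes $\phi$ and $\xi+h\in K$, then $\|h\|_\xi\le3\nu$.
- If $\xi+h\in K$ and $0\le\alpha<1$, then

$$\phi(\xi+\alpha h)\le\phi(\xi)-\nu\ln(1-\alpha), \tag{2}$$

$$\nabla\phi(\xi)^Th+\|h\|_\xi\le2\nu+2. \tag{3}$$

Inequality (3) combines the usual estimates $\nabla\phi(\xi+h/2)^Th\le2\nu$ and $(\nabla\phi(\xi+h/2)-\nabla\phi(\xi))^Th\ge\|h\|_\xi-2$.

Choose coordinates $\xi\in\mathbf R^{n-m+1}$ on the affine hull of $K$, with origin $(x^0,\mu)$ and $\nabla^2\phi(0)=9\nu^2I$. Normalize $\phi(0)=0$. Then

$$\{\|\xi\|\le1/(3\nu)\}\subseteq K\subseteq\{\|\xi\|\le1\}. \tag{4}$$

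Fix a minimizer $\xi^*$ of $F$ on $K$, and define

$$M=\sup_{\|(x-x^0)/x^0\|\le3\nu}\big\|x^0(\nabla g(x)-\nabla g(x^0))\big\|,\qquad L=\log\Big(n\Big(2+\frac{\mu^0+M}{\epsilon}\Big)\Big). \tag{5}$$

The number $M$ is finite, vanishes for $k=0$, and is not used by the algorithms.

A displacement $h$ of $\xi$ corresponds to $(\Delta x,\Delta t)$ with $\|\Delta x/x^0\|\le3\nu\|h\|$ and $|(z^0)^T\Delta x+\Delta t|\le3\nu\mu\|h\|$. Therefore

$$\|\nabla F(\xi)\|\le\bar M:=3\nu(\mu^0+M)\qquad(\|\xi\|\le1).$$

The algorithm keeps a list of $p$ *cuts*. Cut $j$ is an affine function $s_j$ with gradient $-a_j$, where $a_j=\nabla F(\xi_j)$ for an earlier iterate $\xi_j$ with $s_j(\xi_j)>0$. At a point $\xi$ where all cuts are positive, put

$$\hat a_j=\frac{a_j}{s_j(\xi)},\quad G=I+\sum_j\hat a_j\hat a_j^T,\quad \sigma_j=\hat a_j^TG^{-1}\hat a_j,\quad H=I+\sum_j\sigma_j\hat a_j\hat a_j^T.$$

We call $\sigma_j$ the *leverage* of cut $j$. For a weight $w\ge1$ let

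$$V(\xi)=\tfrac12\ln\det G(\xi)+\tfrac12\|\xi\|^2,\qquad\Phi=\phi+wV.$$

### 2.2 The Newton direction and proximity

The full-Newton step for a function $\Psi$ is $-\nabla^2\Psi(\xi)^{-1}\nabla\Psi(\xi)$. The proximity measure is

$$\delta(\xi;\Psi)=\|\nabla\Psi(\xi)\|_{\nabla^2\Psi(\xi)^{-1}}.$$

Suppose that $|D^3\Psi[h,h,h]|\le2\kappa(D^2\Psi[h,h])^{3/2}$ for all $h$ at all points of the step, and that $\kappa\delta\le1/4$. The standard estimate [14] for the proximity after the step is

$$\delta_+\le\kappa\delta^2/(1-\kappa\delta)^2\le2\kappa\delta^2. \tag{6}$$

When a cut is added or deleted at $\xi$, let $V',\Phi'$ refer to the new list. Put $d=\nabla V'(\xi)-\nabla V(\xi)$ and $T=\lceil\sqrt w\rceil$. To *recenter* means to take, for $i=1,\dots,T$, one full-Newton step for

$$\Phi_i(\cdot)=\Phi'(\cdot)-(1-i/T)\,w\,d^T(\cdot).$$

Recentering does not evaluate $g$.

### 2.3 Algorithm

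> **Input** an accuracy $\epsilon>0$; the threshold $\sigma=10^{-10}$.
>
> Set $\bar p:=1$ and $\xi:=0$, with an empty list.
>
> **Repeat** the following *round*, with $w:=\max\{1,\nu/\bar p\}$.
>
> (a) If some $\sigma_j<\sigma$, delete a cut of least leverage and recenter.
>
> (b) Otherwise, if some $s_j(\xi)\le\sigma\epsilon/(12\bar p)$, return the $x$-part of $\xi_j$.
>
> (c) Otherwise, if $p=\bar p$, double $\bar p$, empty the list and set $\xi:=0$.
>
> (d) Otherwise, evaluate $a:=\nabla F(\xi)$, add the cut $s(\cdot)=\sqrt{a^TG^{-1}a/(4\sigma)}-a^T(\cdot-\xi)$, and recenter.

**Fig. 1** Algorithm 2.3

In (d) we have $a\ne0$, because $F$ is strictly increasing in $t$.

## 3 Analysis of Algorithm 2.3

We begin with the volumetric estimates of [2, 20], in the regularized form that we need.

**Lemma 3.1** *One has*

$$\nabla V=\xi+\sum_j\sigma_j\hat a_j,\qquad H\preceq\nabla^2V\preceq3H,\qquad |D^3V[h,h,h]|\le38\,\|h\|_G\|h\|_H^2.$$

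*If $\|h\|_G\le1/20$, then all cuts are positive at $\xi+h$, and $G$, $H$ and each $\sigma_j$ change by a factor between $2/3$ and $3/2$.*

*Proof* Let $\rho_j=\hat a_j^Th$, $D=\operatorname{diag}(\rho)$ and $Q_{ij}=\hat a_i^TG^{-1}\hat a_j$. Then $0\preceq Q\preceq I$, $\|\rho\|_\infty\le\|h\|_G$, and

$$\det G(\xi+\alpha h)=\det G(\xi)\,\det\big(I+Q((I-\alpha D)^{-2}-I)\big).$$

Put $X_i=Q^{1/2}D^iQ^{1/2}$. The first three derivatives of $\frac12\ln\det G(\xi+\alpha h)$ at $\alpha=0$ are

$$\operatorname{tr}X_1,\qquad3\operatorname{tr}X_2-2\operatorname{tr}X_1^2,\qquad12\operatorname{tr}X_3-18\operatorname{tr}X_1X_2+8\operatorname{tr}X_1^3.$$

The first three claims follow from $\operatorname{tr}X_i=\sum_j\sigma_j\rho_j^i$, $\|X_i\|_F^2\le\operatorname{tr}X_{2i}$ and $\|X_1\|\le\|\rho\|_\infty$.

Finally, each cut is multiplied by $1-\rho_j\in[0.95,1.05]$. So $G$ and each $\hat a_j\hat a_j^T$ change by a factor in $[0.9,1.11]$. The factors for $\sigma_j$ and $H$ lie in $[0.81,1.24]$ and $[0.72,1.38]$. □

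The next lemma describes the effect of one cut at a fixed point.

**Lemma 3.2** *Let all leverages of a list be at least $\underline\sigma$, where $0<\underline\sigma\le\sigma$. Add a cut with $\tau:=\hat a^TG^{-1}\hat a\le4\underline\sigma$, and mark the new quantities by $+$. The new cut has leverage $\tau/(1+\tau)$, and*

$$V^+=V+\tfrac12\ln(1+\tau),\qquad\frac{\sigma_j}{1+\tau}\le\sigma_j^+\le\sigma_j,$$

$$\tfrac12H\preceq H^+\preceq2H,\qquad\|\nabla V^+-\nabla V\|_{H^{-1}}\le12\underline\sigma.$$

*Proof* The statements on $V^+$ and the leverages follow from $G^+=G+\hat a\hat a^T$. Since $H\succeq\underline\sigma G$, we have $\tau\hat a\hat a^T\preceq\tau^2G\preceq16\underline\sigma H$. This gives the bounds on $H^+$.

Let $\eta_j=\sigma_j-\sigma_j^+=(\hat a_j^TG^{-1}\hat a)^2/(1+\tau)$. Then $\eta_j\le\tau\sigma_j$, $\sum_j\eta_j\le\tau$, and

$$\nabla V^+-\nabla V=\frac{\tau}{1+\tau}\hat a-\sum_j\eta_j\hat a_j.$$

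In the norm $\|\cdot\|_{H^{-1}}$, the first term is at most $\tau\sqrt{\tau/\underline\sigma}\le8\underline\sigma$. By Cauchy–Schwarz, the second is at most $(\sum_j\eta_j^2/\sigma_j)^{1/2}\le\tau\le4\underline\sigma$. □

We now show that every round starts at an interior point satisfying

$$\delta(\xi;\Phi)\le\underline\sigma:=\min\{\sigma,\sigma_1,\dots,\sigma_p\}. \tag{7}$$

This is clear for $\xi=0$ and the empty list.

**Lemma 3.3** *Suppose that (7) holds before a round of type (a) or (d). Then all its Newton steps are strictly feasible, and (7) holds after the round. Recentering decreases $\Phi'$ by at most $1152\,w\sigma^2$.*

*Proof* Apply Lemma 3.2 to the shorter of the old and new lists. In case (d), $\tau=4\sigma=4\underline\sigma$. In case (a), $\tau=\underline\sigma/(1-\underline\sigma)$.

At $\xi$ we have $\nabla\Phi_0=\nabla\Phi$ and $\nabla^2\Phi'\succeq\frac16\nabla^2\Phi$. Hence $\delta(\xi;\Phi_0)\le3\underline\sigma$.

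Let $\mathcal B$ be the set of interior points of $K$ within distance $1/20$ of $\xi$ in the norm of $G'(\xi)$. By Lemmas 3.1 and 3.2, throughout $\mathcal B$ all leverages of the new list are at least $\underline\sigma/2$, and

$$\nabla^2\Phi'\succeq\tfrac13w\underline\sigma\,G'(\xi),\qquad\|wd\|_{(\nabla^2\Phi')^{-1}}\le21\sqrt w\,\underline\sigma. \tag{8}$$

Moreover, $H'\succeq\frac12\underline\sigma G'$ there. Since $w\ge1$, Lemma 3.1 shows that each $\Phi_i$ satisfies the third-derivative condition for (6) on $\mathcal B$, with $\kappa=27/\sqrt{\underline\sigma}$.

Assume inductively that the iterate before step $i$ lies in $\mathcal B$ and has proximity at most $3\underline\sigma$ for $\Phi_{i-1}$. By (8), its proximity for $\Phi_i$ is at most $24\underline\sigma$. The step therefore stays in the interior of $K$. Its length in the norm of $G'(\xi)$ is at most $42\sqrt{\sigma/w}$.

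There are $T\le2\sqrt w$ steps and $84\sqrt\sigma<1/20$, so the step also stays in $\mathcal B$. By (6), the new proximity is at most

$$2\cdot27\cdot24^2\,\underline\sigma^{3/2}\le\underline\sigma/2.$$

This completes the induction. Since $\Phi_T=\Phi'$ and the final leverages are at least $\underline\sigma/2$, (7) is restored.

At each iterate, (8) bounds the dual local norm of $\nabla\Phi'$ by $24\sqrt w\sigma$. By convexity, one step decreases $\Phi'$ by at most $24^2\sqrt w\sigma^2$. Summing over the steps gives the last claim. □

The following lemma justifies the stopping rule.

**Lemma 3.4** *If (7) holds and all leverages are at least $\sigma$, then for every $j$,*

$$F(\xi_j)-f^*\le12\,\bar p\,s_j(\xi)/\sigma.$$

*Proof* Let $h=\xi^*-\xi$ and $\rho_j=\hat a_j^Th$. By convexity,

$$(1-\rho_j)s_j(\xi)=s_j(\xi^*)\ge a_j^T(\xi_j-\xi^*)\ge F(\xi_j)-f^*\ge0.$$

It thus suffices to prove that $X:=\sum_j\sigma_j(1-\rho_j)\le12\bar p$.

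We have $\sum_j\sigma_j|\rho_j|\le X+p$ and $\|h\|\le2$. Hence

$$\sigma\|h\|_{\nabla^2V}\le\sqrt3\,\sigma\big(2+\sigma^{-1/2}(X+p)\big)\le\tfrac14+\tfrac12(X+p).$$

From (7), (3) and $\nu\le w\bar p$,

$$-w\nabla V^Th\le\nabla\phi^Th+\sigma\|h\|_\xi+\sigma\sqrt w\,\|h\|_{\nabla^2V}\le4w\bar p+w\sigma\|h\|_{\nabla^2V}.$$

Finally, $X\le p+\xi^Th-\nabla V^Th$ and $\xi^Th\le1/4$. Together these inequalities give $X\le3p+8\bar p+1\le12\bar p$. □

The rank enters the analysis only through the next lemma.

**Lemma 3.5** *At all times, $\bar p\le2(k+1)/\sigma$.*

*Proof* By (1), all $a_j$ lie in a subspace of dimension at most $k+1$. When (c) is executed,

$$\sigma\bar p\le\sum_j\sigma_j=\operatorname{tr}(I-G^{-1})\le k+1. \qquad\square$$

**Lemma 3.6** *For each value of $\bar p$ there are $O(\bar pL)$ rounds.*

*Proof* Consider the start of a round of type (d), and let $Z=1+12\bar p\bar M/(\sigma\epsilon)$. Test (b) has failed, so $\|\hat a_j\|\le Z-1$. Hadamard's inequality gives

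$$V(\xi)\le\bar p\ln Z+\tfrac12.$$

To bound $\phi(\xi)$, take $h=-\xi$. Then $|\nabla V^Th|\le\bar pZ$ and $\|h\|_{\nabla^2V}\le2\bar pZ$. By (3) and (7),

$$\|h\|_\xi\le2\nu+2-\nabla\phi^Th\le2\nu+2+\sigma\|h\|_\xi+(1+2\sigma)w\bar pZ.$$

Thus $\|h\|_\xi\le Y:=6w\bar pZ$, and so $(1+1/Y)\xi\in K$. Applying (2) at the origin gives $\phi(\xi)\le\nu\ln(1+Y)$. Since $\bar p=O(n)$, we obtain

$$\Phi(\xi)/w=O(\bar pL).$$

Suppose that $N$ cuts have been added so far with this value of $\bar p$. At most $N$ have been deleted, and initially $\Phi(\xi)=0$. Lemmas 3.2 and 3.3 give

$$\Phi(\xi)/w\ge N\Big(\tfrac12\ln(1+4\sigma)+\tfrac12\ln(1-\sigma)-2304\sigma^2\Big)\ge N\sigma.$$

Hence there are $O(\bar pL)$ additions, and at most as many deletions. □

**Theorem 3.1** *Under Assumptions 1–3, Algorithm 2.3 returns a strictly feasible $x$ with $f(x)\le f^*+\epsilon$. It uses*

$$O\big(\sqrt{n(k+1)}\,L\big)\ \text{full-Newton steps}\quad\text{and}\quad O\big((k+1)L\big)\ \text{evaluations of }\nabla g,$$

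*and it does not use $B$, $k$ or $M$.*

*Proof* Lemmas 3.3 and 3.4 give correctness. For a fixed $\bar p$, Lemma 3.6 allows $O(\bar pL)$ evaluations and $O(\bar p\sqrt w\,L)=O(\sqrt{\bar p(\nu+\bar p)}\,L)$ Newton steps. Sum these bounds over the powers of two permitted by Lemma 3.5. □

**Remark 3.1** The proof applies to any $\nu$-self-concordant barrier for $K$ with a known minimizer. It gives $O(\sqrt{(\nu+k)(k+1)}\log((\nu+k)(2+\bar M/\epsilon)))$ steps, where $\bar M$ bounds $\|\nabla F\|$ in the corresponding coordinates. The gain in $k$ therefore combines with barriers of smaller parameter, such as those of [10, 17].

**Remark 3.2** Minimizing a convex function on a $k$-dimensional cube to relative accuracy $\epsilon$ needs $\Omega(k\log\frac1\epsilon)$ first-order evaluations [13]. The evaluation count of Theorem 3.1 is thus of optimal order when $1\le k\le n/2$, $\epsilon\le1/n$ and $\mu^0+M$ is polynomial in $n$.

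Smoothness and higher derivatives do not remove the factor $k$. We recall the classical argument; compare [9, 13]. Write $u\in[-1,1]^k$ as $x=(e+u,e-u)$. At the $j$-th query of a deterministic method, choose an unused index $i_j$ with largest $|u_{i_j}|$, and let $\varepsilon_j=\pm1$ be the sign of that entry. Let $g$ be the function

$$\max_{j\le k}\big(\varepsilon_ju_{i_j}-j/(2k)\big)$$

convolved with a smooth symmetric probability kernel of radius $1/(6k)$.

Near query $j$, the function $g$ depends only on the first $j$ terms, so all answers are consistent. The first $k$ queries have value at least $-1/2$, while $\min g\le-1$. If the first query is $u=0$, Assumption 2 holds with $y^0=-2e$ and $\mu^0=2$, and $M\le2$. So no deterministic bound $O(\sqrt n\,L)$ is possible when $k\gg\sqrt n\log n$, even for $C^\infty$ objectives with all derivatives available.

## 4 The square-root bound for small rank

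In this section $B$ and $c$ are known and $k\le n^{1/24}$. We may assume that $n$ exceeds any fixed constant, since Theorem 3.1 gives the desired bound otherwise. The notation $o(1)$ refers to $n\to\infty$ and is uniform over instances.

We use three more standard facts about a $\vartheta$-self-concordant barrier $\Theta$ [14, 16].

- **(N1)** If $\delta\le1/9$ for $\tau\cdot(\text{a linear function})+\Theta$, then multiplying $\tau$ by $1+1/(8\sqrt\vartheta)$ and taking one Newton step preserves $\delta\le1/9$.
- **(N2)** If $\delta\le0.82$, then $O(1)$ damped Newton steps give $\delta\le1/9$.
- **(N3)** If the domain $\mathcal D$ is compact and $\bar\omega-\alpha(\mathcal D-\bar\omega)\subseteq\mathcal D$, where $0<\alpha\le1$, then $O(\sqrt\vartheta\log(\vartheta/\alpha))$ Newton steps from $\bar\omega$ give $\delta(\cdot\,;\Theta)\le1/20$.

Each step in (N1) and (N2) has local norm below one.

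By (1), $F(\xi)=\hat F(\Pi\xi)$, where $\Pi$ is a known matrix with $r\le k+1$ orthonormal rows and $\hat F(\cdot)=F(\Pi^T\cdot)$. Set

$$\chi=\nu^{1/200},\quad\Gamma=4r\chi,\quad P=520r^2\Gamma,\quad R=4P,\quad\Lambda=(64\Gamma)^2.$$

Then

$$r^3=O(\nu^{0.125}),\qquad R=O(\nu^{0.13}),\qquad\Lambda R^2=O(r^8\chi^4)=O(\nu^{0.354}). \tag{9}$$

### 4.1 Phases and rescaling

A phase starts from an interior point $\bar\xi$ of $K$, an invertible $r\times r$ matrix $W$ and a number $\Delta>0$. Put

$$u(\xi)=W^{-1}\Pi(\xi-\bar\xi),\qquad E(u)=\frac{\hat F(\Pi\bar\xi+Wu)-F(\bar\xi)}{\Delta},$$

and let $u^*=u(\xi^*)$ and $E^*=E(u^*)$. We maintain three conditions.

- **(I1)** $E(u)\le E^*+1$ whenever $\|u\|\le1$.
- **(I2)** $\|u^*\|\le P$.
- **(I3)** $\bar\xi-\nu^{-3}(\xi-\bar\xi)\in K$ whenever $\xi\in K$ and $\|u(\xi)\|\le R$.

By (I1), $-1\le E^*\le0$, and so $F(\bar\xi)\le f^*+\Delta$. By (4), all three conditions hold initially for

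$$\bar\xi=0,\qquad W=I/\sqrt r,\qquad\Delta=\max_{j,\pm}\hat F(\pm e_j)-F(0)+\|\nabla F(0)\|\le2\bar M.$$

For a symmetric $r\times r$ matrix $S$, define the convex functions

$$\bar E(u,S)=\max_{j,\pm}E(u\pm Se_j),\qquad J(u,S)=\Gamma\bar E(u,S)-\ln\det S,$$

with $J=\infty$ unless $S\succ0$. Call $(u,S)$ *admissible* if $u\in u(K)$, $\|u\|\le P$, $S\succeq0$ and $\|S\|_F\le P$. Let $J^*$ be the minimum of $J$ over admissible pairs.

Admissible pairs satisfy $\bar E(u,S)\ge E(u)\ge E^*$. Therefore

$$-2\Gamma\le-\Gamma-r\ln P\le J^*\le J(0,I/2)\le2\Gamma.$$

The next lemma shows that an approximate minimizer of $J$ supplies the next scaling.

**Lemma 4.1** *Let $(u,S)$ be admissible, with $u=u(\xi^+)$ and $J(u,S)\le J^*+1$. Then $(\xi^+,\,WS/\sqrt r,\,\Delta/\chi)$ satisfies (I1) and (I2).*

*Proof* Mix $(u,S)$ with any admissible $(u',S')$, giving the latter weight $1/(r+1)$. The mixture has value at least $J(u,S)-1$. Using $r\ln(1+1/r)\le1$, and $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$, we obtain

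$$\frac{\Gamma}{r+1}\big(\bar E(u,S)-\bar E(u',S')\big)+\ln\Big(1+\frac{\operatorname{tr}S^{-1}S'}{r}\Big)\le2. \tag{10}$$

We apply (10) three times.

First take $(u',S')=(u^*,0)$. This gives $\bar E(u,S)\le E^*+2(r+1)/\Gamma\le E^*+1/\chi$. The convex hull of the points $u\pm Se_j$ contains $u+Sh/\sqrt r$ for all $\|h\|\le1$, so (I1) follows.

Next take $(u',S')=((1-\gamma)u^*,\gamma I)$ with $\gamma=(r+1)/\Gamma$. By the old (I1) and convexity, $\bar E(u',S')\le E^*+\gamma$. The first term of (10) is then at least $-1$, and so

$$\|S^{-1}\|\le\operatorname{tr}S^{-1}\le20\Gamma.$$

Finally let $h=u^*-u$, which we may assume nonzero, and take

$$u'=u+h/2,\qquad S'=hh^T/(2\|h\|).$$

All points $u'\pm S'e_j$ lie on the segment $[u,u^*]$, so the first term of (10) is nonnegative. Hence $h^TS^{-1}h\le13r\|h\|\le26rP$. It follows that

$$r\|S^{-1}h\|^2\le r\cdot20\Gamma\cdot26rP=P^2,$$

which is the new (I2). □

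### 4.2 Cuts that cost a bounded number of Newton steps

We use triples $v=(u,S,\zeta)$ with the Euclidean–Frobenius norm. Let $v^0=(0,I/2,2\Gamma)$ and

$$\mathcal C=\{v:\ \|u\|\le P,\ \|S\|_F\le P,\ J(u,S)\le\zeta,\ |\zeta|\le3\Gamma\}.$$

This convex body lies within distance $2P$ of $v^0$. It also contains the ball of radius $1/4$ about $v^0$. Indeed, on that ball $\|u\pm Se_j\|\le1$ and $S\succeq I/4$, so $J\le\Gamma+r\ln4\le2\Gamma-1/4$.

For $\omega=(\xi,S,\zeta)$ write $v(\omega)=(u(\xi),S,\zeta)$, and define

$$\mathcal D=\{\omega:\ \xi\in K,\ \|v(\omega)-v^0\|\le R\},$$

$$\Theta(\omega)=\phi(\xi)-\nu\ln\big(R^2-\|v(\omega)-v^0\|^2\big).$$

Then $\Theta$ is a $2\nu$-self-concordant barrier for $\mathcal D$. Its second term ensures that

$$\|v(\omega+h)-v(\omega)\|\le\frac R{\sqrt\nu}\,\|h\|_{\nabla^2\Theta(\omega)}. \tag{11}$$

Let $\bar\omega=(\bar\xi,I/2,2\Gamma)$. By (I3) and (N3), $O(\sqrt\nu\log\nu)$ Newton steps from $\bar\omega$ give a point $\omega^c$ with $\delta(\omega^c;\Theta)\le1/20$.

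Consider the convex penalty function

$$\psi(v)=\zeta+\tfrac12\Lambda\operatorname{dist}(v,\mathcal C)^2.$$

Its gradient is $\Lambda$-Lipschitz, and $\psi^*:=\min_{\omega\in\mathcal D}\psi(v(\omega))\le J^*$.

Computing $\nabla\psi$ amounts to projecting onto $\mathcal C$, which has dimension $O(r^2)$. A separation query for $\mathcal C$ takes $2r$ evaluations. For $\|v-v^0\|\le R$, Vaidya's method [20] minimizes the squared distance from $v$ over $\mathcal C$, with error at most $(\Lambda\nu)^{-2}$, in $O(r^2\log\nu)$ such queries and Newton steps. By strong convexity, the result is within $1/(\Lambda\nu)$ of the projection. So $\nabla\psi(v)$ can be computed with error at most $1/\nu$ in $O(r^3\log\nu)$ iterations.

The next lemma is the main step. Each new cut is lowered until it barely disturbs the current iterate. Smoothness of $\psi$ and (11) keep the accumulated lowering small.

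**Lemma 4.2** *Starting from $\omega^c$, one can find $\omega'\in\mathcal D$ with $\psi(v(\omega'))\le\psi^*+1/4$ in $O(\sqrt\nu\log\nu)$ iterations.*

*Proof* *The procedure.* Introduce a scalar variable $\eta$, and follow the central path of

$$\tau\eta+\Theta_j(\omega,\eta),\qquad\Theta_j=\Theta(\omega)-\sum_{i=0}^j\ln\big(\eta-l_i(v(\omega))\big).$$

The affine function $l_i$ is created when the current value of $v(\omega)$ is $v_i$. Its gradient $a_i$ is computed so that $\|a_i-\nabla\psi(v_i)\|\le1/\nu$.

Start at $\omega^c$ with $l_0(v)=a_0^T(v-v_0)$, $\tau=1/\nu$ and $\eta=\nu$. Since $\|a_0\|=O(\Lambda R)$, the proximity is at most $1/20+\tau\|a_0\|R/\sqrt\nu\le1/9$.

Apply (N1), with $\vartheta=3\nu$, until $\tau\ge100\nu$. After every $\lceil\nu^{0.14}\rceil$ such steps, add the function

$$l_{j+1}(v)=l_j(v_{j+1})-d_j+a_{j+1}^T(v-v_{j+1}),\qquad d_j=\|a_{j+1}-a_j\|\,R/\sqrt\nu,$$

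and restore the proximity by (N2). There are $O(\sqrt\nu\log\nu)$ path steps and $N=O(\nu^{0.36}\log\nu)$ cuts. So the barrier parameter stays below $3\nu$.

*The cost of a cut.* Let $s=\eta-l_j(v_{j+1})>0$. The new cut has slack $s+d_j$. Measure gradients in the dual local norm of $\Theta_j$. The gradient of $\eta-l_j$ has norm at most $s$. By (11), the gradient of $l_{j+1}-l_j$ has norm at most $d_j$.

The gradient of the new logarithm therefore has norm at most one. Its Hessian is the outer product of this gradient with itself, so the norm is at most $1/\sqrt2$ with respect to $\Theta_{j+1}$. The proximity after insertion is thus at most $1/9+1/\sqrt2<0.82$, and (N2) applies.

By (9), computing all the $a_j$ takes $O(Nr^3\log\nu)=O(\nu^{0.485}\log^2\nu)$ iterations. This proves the stated count.

*The accuracy.* By (11), the point $v$ moves by at most $\varrho=2R\nu^{-0.36}$ between consecutive cuts, and also after the last one. Put $c_j=\psi(v_j)-l_j(v_j)$. Then

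$$c_{j+1}-c_j=\psi(v_{j+1})-\psi(v_j)-a_j^T(v_{j+1}-v_j)+d_j.$$

Since $1/\nu\le\Lambda\varrho$ and $R/\sqrt\nu\le\varrho$,

$$|c_{j+1}-c_j|\le\tfrac12\Lambda\varrho^2+\varrho/\nu+(\Lambda\varrho+2/\nu)\varrho\le5\Lambda\varrho^2.$$

Consequently, by (9),

$$\max_j|c_j-c_0|\le5N\Lambda\varrho^2=O(\Lambda R^2\nu^{-0.36}\log\nu)=o(1).$$

Convexity gives $l_j(v)\le\psi(v)-c_j+2R/\nu$ for $\|v-v^0\|\le R$. Hence the least feasible $\eta$ in the final problem is at most $\psi^*-c_0+o(1)$. By (3), the final iterate $(\omega',\eta')$ exceeds that least value by at most $(6\nu+2)/\tau\le0.08$. Using the last cut $l_j$ and $v'=v(\omega')$, we conclude that

$$\psi(v')\le l_j(v')+c_j+2\Lambda\varrho^2\le\eta'+c_0+o(1)\le\psi^*+0.08+o(1). \qquad\square$$

It remains to move $\omega'$ into $\mathcal C$ and away from the boundary of $K$.

**Lemma 4.3** *With $\theta=1/(8\Gamma)$, put*

$$\tilde\omega=(1-1/\nu)\omega'+\omega^c/\nu,\qquad\omega^+=(\xi^+,S,\zeta^+)=(1-\theta)\tilde\omega+\theta\bar\omega.$$

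*Then $(\xi^+,\,WS/\sqrt r,\,\Delta/\chi)$ satisfies (I1)–(I3).*

*Proof* The oscillation of $\psi$ on $v(\mathcal D)$ is at most $\Lambda R^2=o(\nu)$. So $\tilde v=v(\tilde\omega)$ satisfies $\psi(\tilde v)\le J^*+1/2$. Let $D=\operatorname{dist}(\tilde v,\mathcal C)$, and let $\tilde\zeta$ be the last coordinate of $\tilde v$.

Because $\mathcal C$ contains the ball of radius $1/4$ about $v^0$,

$$(1-\alpha)\tilde v+\alpha v^0\in\mathcal C\qquad\text{for }\ \frac{4D}{1+4D}\le\alpha\le1.$$

The first two components of such a point are admissible, so its last coordinate is at least $J^*$. Taking the least $\alpha$ and using $J^*\ge-2\Gamma$ gives $\tilde\zeta\ge J^*-16\Gamma D$. Thus

$$\tfrac12\Lambda D^2\le\tfrac12+16\Gamma D,$$

which implies $4D\le\theta$. It follows that $v(\omega^+)\in\mathcal C$ and $\zeta^+\le J^*+\frac12+4\Gamma\theta=J^*+1$. Lemma 4.1 now gives (I1) and (I2).

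For (I3), inequality (3) shows that $\mathcal D$ lies within distance $5\nu$ of $\omega^c$, in the local norm at $\omega^c$. The point $\omega^c$ has weight at least $1/(2\nu)$ in $\omega^+$. Therefore $\omega^+$ is interior, and

$$\omega^+-(\omega-\omega^+)/(20\nu^2)\in\mathcal D\qquad\text{for all }\omega\in\mathcal D. \tag{12}$$

Let $\xi\in K$ satisfy the hypothesis of (I3) in the new scaling. In the old scaling, $\|u(\xi)-u(\xi^+)\|\le PR$. Since $\|v(\omega^+)-v^0\|\le R/2$, the point

$$\omega=\omega^++\frac1{2P}(\xi-\xi^+,0,0)$$

belongs to $\mathcal D$. Now (12) and $40P\le\nu$ give (I3). □

One phase of the second algorithm computes $\omega^c$, then $\omega'$ by Lemma 4.2, and then the new triple by Lemma 4.3. The algorithm stops when $\Delta\le\epsilon$ and returns the $x$-part of $\bar\xi$.

**Theorem 4.1** *Let Assumptions 1–3 hold, let $B$ and $c$ be known, and let $k\le n^{1/24}$. Then a deterministic algorithm finds a strictly feasible $x$ with $f(x)\le f^*+\epsilon$ using*

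$$O(\sqrt n\,L)$$

*Newton steps and evaluations of $(g,\nabla g)$ in total.*

*Proof* By Lemmas 4.2 and 4.3, a phase takes $O(\sqrt\nu\log\nu)$ iterations, preserves (I1)–(I3), and divides $\Delta$ by $\nu^{1/200}$. Initially $\Delta\le2\bar M$. Hence $O(L/\log\nu)$ phases suffice, and (I1) gives the accuracy. □

## 5 Conclusion

For LCCO with a barrier-compatible term and an arbitrary convex term of rank $k$, we have proved the iteration bound $O(\sqrt{n(k+1)}\,L)$, with only $O((k+1)L)$ evaluations of that term. The bound runs from the square-root bound of interior point methods at $k=0$ to the linear bound of cutting-plane methods at $k=n$. When the linear forms are known and $k\le n^{1/24}$, the bound $O(\sqrt n\,L)$ holds.

The results are theoretical. The constants are very large, especially in Section 4, and we report no numerical experiments. By Remark 3.2, the exponent $1/24$ cannot be raised above $1/2$ for deterministic methods. We do not know whether $\sqrt n+k$ iterations, up to logarithmic factors, always suffice.
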